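# The Computational Price of Exploiting Known Dependence in Sequential Correct Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential correct screening (SCS) maintains a shrinking set that contains the top $m$ of $k$ variables at all times with probability $1-\alpha$, whatever their dependence. We determine how much faster screening can be, in the worst case and under a limit on running time, when the observations are Gaussian with known covariance. Let $\ell=\log(1/\alpha)$, let $\kappa$ bound the ratio of the largest variance to the smallest eigenvalue, and let $D_j$ be the Mahalanobis distance to the nearest mean vector that puts variable $j$ in the top $m$. We give an anytime-valid procedure that uses $k^{s+O(1)}$ operations per observation. With high probability it removes $j$ after $T$ observations once $TD_j^2$ exceeds a constant multiple of $\ell+\kappa\{\log(kT)+\ell/s\}$. Under the randomized exponential time hypothesis, this order is optimal for running-time exponent $s$, for fixed $s$ and $\kappa\ge3$, growing $m$, and $2^{-k}\le\alpha\le1/4$. The bound holds on instances where exhaustive search needs only $TD_j^2\asymp\log k+\ell$. For $\kappa$ polynomial in $k$ and any $\xi\in(0,1)$, we construct instances on which exhaustive search discards almost all variables after one observation, while SCS does so after $(2+\xi)\log(k/\alpha)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time procedure can guarantee this after $(2-\xi)\log(k/\alpha)$ observations.

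## 1 Introduction

Candidates are often compared on common units: models answer the same test items, and simulated systems share random numbers. An experimenter who seeks the best $m$ of $k$ candidates would like to discard poor ones long before the winners are known. Toyoda and Uematsu (2025) proposed *Sequential Correct Screening* (SCS) for this purpose. SCS uses one confidence sequence per variable, so it is valid under any dependence and makes no use of it. Its authors ask whether knowledge of the dependence allows more powerful procedures. We answer this question for Gaussian observations with known covariance. The possible gain is arbitrarily large, but in the worst case it is limited by computation.

### 1.1 A trade-off between samples and computation

With the notation of the abstract, every correct procedure needs $TD_j^2\gtrsim\ell$ to remove variable $j$, whereas $TD_j^2\gtrsim\kappa\{\log(kT)+\ell\}$ suffices for SCS. We obtain three results on the gap between these bounds.

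First, we construct a hierarchy of procedures indexed by an integer $s$. Its first member is a rule of the SCS type. The member of order $s$ costs $k^{s+O(1)}$ operations per observation and replaces the term $\kappa\ell$ by $\ell+\kappa\ell/s$ (Theorem 1).

Second, we prove a matching worst-case lower bound under the randomized exponential time hypothesis (ETH), for fixed $\kappa\ge3$ and $s$ and growing $m$ (Theorem 2). At small levels and for gaps that are not too small, the best guaranteed ratio to the instance-optimal removal time is therefore of order $1+\kappa/s$ (Corollary 2). At a fixed level, every polynomial-time procedure loses a factor of order $\kappa$ on some instances.

Third, when $\kappa$ may grow polynomially, we exhibit instances that exhaustive search screens with one observation. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the worst-case sample size of SCS on these instances cannot be improved in polynomial time, even in its leading constant (Theorem 3).

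### 1.2 Comparison to related works

Table 1 summarizes the bounds.

**Table 1.** Order of $TD_j^2$ for removing variable $j$.

| Result | Running time | Order | Scope |
|---|---|---|---|
| SCS | polynomial | $\kappa\{\log(kT)+\ell\}$ | sufficient |
| Corollary 1 | exponent $s+O(1)$ | $\ell+\kappa\{\log(kT)+\ell/s\}$ | sufficient |
| Proposition 1 | unlimited | $\ell$ | necessary on every instance |
| Theorem 2 with Proposition 1 | exponent $s$ | $\ell+\kappa\{\log k+\ell/s\}$ | necessary in the worst case, under ETH |

The closest statistical works face a combinatorial search. Khosravi and Huo (2026) construct rank confidence sequences by closed testing over orderings, computed by enumeration or integer programming, and give a weaker polynomial-time shortcut. Kuang and Xia (2026) certify that a variable is outside the top $m$ by rejecting each of $\binom{k-1}{m-1}$ cones, using projections onto them. Both treat bounded data with unknown dependence. The cost of these particular rules does not exclude a different rule that is both fast and powerful. Our lower bounds cover every rule in the Gaussian model, and we know of no earlier bounds of this kind for screening.

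Saad, Blanchard and Verzelen (2023) adapt to covariance when $m=1$. Sood (2025) verifies a complete top-$m$ set at a fixed sample size by pairwise comparisons. Remark 1 explains why these two tasks avoid our obstruction.

Several tools are borrowed. Distance to the nearest alternative is the classical benchmark of Chernoff (1959) and Garivier and Kaufmann (2016). Enumerating small subsets to approximate a margin problem goes back to Ben-David and Simon (2000), and our greedy argument is of the core-set type (Bădoiu and Clarkson, 2003). We encode cliques by linear inequalities as Diakonikolas, Kane and Manurangsi (2019) do for learning halfspaces. We combine this encoding with mixture arguments from sparse detection (Ingster, 1997) to obtain bounds on sample size. Zhang, Wainwright and Jordan (2014) derive a statistical gap for sparse regression from worst-case complexity.

### 1.3 Organization

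Section 2 states the problem, and Section 3 gives two benchmarks. Section 4 presents the procedures and Section 5 the theory. Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Problem Statement

We observe i.i.d. vectors $X_1,X_2,\ldots\sim N(\theta,\Sigma)$ in $\mathbb R^k$, with sample mean $\bar X_T$. The matrix $\Sigma$ is known and positive definite. For $1\le m<k$, the target is
$$\mathcal S(\theta)=\big\{j:\ |\{i:\theta_i>\theta_j\}|\le m-1\big\}.$$
Write $\theta_{(m)}$ for the $m$-th largest coordinate, $\sigma_i^2=\Sigma_{ii}$ and $\sigma=\max_i\sigma_i$. Let $\kappa$ be any number with $\Sigma\succeq(\sigma^2/\kappa)I$, and put $\ell=\log(1/\alpha)$.

### 2.1 The statistical goal

A procedure outputs adapted, possibly randomized sets $\hat{\mathcal S}_T$, with $\hat{\mathcal S}_0=[k]$. Toyoda and Uematsu (2025) require the following.

**Property 1.** Whenever $\theta_{(m)}>\theta_{(m+1)}$:

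- (i) $\hat{\mathcal S}_T\subset\hat{\mathcal S}_{T-1}$ for all $T$;
- (ii) $\mathbb P_\theta(\forall T:\mathcal S(\theta)\subset\hat{\mathcal S}_T)\ge1-\alpha$;
- (iii) $\mathbb P_\theta(\hat{\mathcal S}_T=\mathcal S(\theta)\text{ eventually})\ge1-\alpha$.

We call a procedure *correct* if it satisfies (i) and (ii). The lower bounds assume only correctness, and every procedure we construct also satisfies (iii). Performance is measured by the removal times $\tau_j=\inf\{T:j\notin\hat{\mathcal S}_T\}$.

### 2.2 The computational constraint

We regard a procedure as a randomized algorithm with rational inputs $(k,m,\alpha,\Sigma)$. It reads the binary expansions of the observations, and reading $h$ places takes at least $h$ steps. Let $b$ bound the bit lengths of $\alpha$, of the entries of $\Sigma$, and of the integer parts of the observations.

A procedure has *exponent* $s$ if it computes $\hat{\mathcal S}_1,\ldots,\hat{\mathcal S}_T$ in $O((k+T+b)^s)$ steps. It is *polynomial-time* if it has some finite exponent.

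## 3 Preliminaries

Let $\|v\|_\Sigma=(v^\top\Sigma^{-1}v)^{1/2}$. Then
$$|v_i|\le\sigma\|v\|_\Sigma,\qquad \|e_j\|_\Sigma\le\sqrt\kappa/\sigma. \tag{3.1}$$
For $j\notin\mathcal S(\theta)$, define
$$D_j=\min\{\|\theta-\vartheta\|_\Sigma:\ j\in\mathcal S(\vartheta)\},\qquad \Delta_j=\theta_{(m)}-\theta_j.$$
The first benchmark is standard. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, so that $z_\alpha^2\sim2\ell$ as $\alpha\to0$.

**Proposition 1.** *We have $\Delta_j/(2\sigma)\le D_j\le\sqrt\kappa\,\Delta_j/\sigma$. Every correct procedure satisfies $\mathbb P_\theta(\tau_j\le T)\le\Phi(D_j\sqrt T-z_\alpha)$.*

The second benchmark is SCS. Put
$$w_T(a)=\sqrt{2\log(2T^2/a)/T},\qquad \alpha_{km}=\alpha/\{2m(k-m)\}.$$
By a union bound over $T$, each of $\bar X_{iT}\pm\sigma_iw_T(a)$ is a time-uniform confidence bound with error at most $a$.

Throughout, SCS uses these bounds with $a=\alpha_{km}$. It removes a variable whose upper bound is below the $m$-th largest lower bound among the survivors. Theorem 1 of Toyoda and Uematsu (2025) shows that it satisfies Property 1. When its intervals cover, it removes $j$ once $4\sigma w_T(\alpha_{km})<\Delta_j$. By Proposition 1, this holds if $TD_j^2>32\kappa\log(2T^2/\alpha_{km})$.

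**Remark 1.** For $m=1$, the distance $D_j$ is the value of one convex quadratic program. For general $m$ with $\theta_{(m)}>\theta_{(m+1)}$, the time to *complete* the selection is governed by
$$\min_{j\notin\mathcal S(\theta)}D_j=\min_{i\in\mathcal S(\theta),\,j\notin\mathcal S(\theta)}\frac{\theta_i-\theta_j}{(\Sigma_{ii}-2\Sigma_{ij}+\Sigma_{jj})^{1/2}}.$$
The identity holds because some outsider enters the top $m$ exactly when some outsider catches up with some member. It involves only pairs. Our obstruction concerns the interim sets, which are what distinguishes screening from one-shot selection.

## 4 Methodology

Fix an integer $s\ge1$ and set
$$\beta_T=\Big(1+\frac1T\Big)\Big\{s\log(1+T)+2\log\frac{k^{s+1}}\alpha\Big\},\qquad R_T=\sqrt{\beta_T/T},\qquad \eta_T=\frac{2\sigma R_T}{\sqrt s}.$$

### 4.1 Tied-fit screening

For $j\in[k]$ and $I\subset[k]\setminus\{j\}$, let $V_{jI}=\{\vartheta:\vartheta_i=\vartheta_j\text{ for all }i\in I\}$. Let $\hat\theta^{jI}$ be the projection of $\bar X_T$ onto $V_{jI}$ in the norm $\|\cdot\|_\Sigma$. This is the generalized least squares fit that ties $j$ with the variables in $I$.

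**Procedure 1 (tied-fit screening of order $s$).** At time $T$, keep $j\in\hat{\mathcal S}_{T-1}$ if and only if some $I$ with $|I|<s$ satisfies
$$\|\bar X_T-\hat\theta^{jI}\|_\Sigma\le R_T\quad\text{and}\quad\big|\{i:\hat\theta^{jI}_i>\hat\theta^{jI}_j+\eta_T\}\big|\le m-1. \tag{4.1}$$

A variable thus survives if a few ties give a plausible fit in which it is nearly among the top $m$. There are at most $k^s$ fits, so a round takes $O(k^{s+3})$ arithmetic operations. For $s=1$, the rule compares $\bar X_{jT}$ with the $m$-th largest sample mean, as SCS does.

### 4.2 A greedy variant

Fix $j$, and let $C_I=\{\vartheta:\vartheta_i\le\vartheta_j\text{ for all }i\in I\}$. Let $y^I$ be the projection of $\bar X_T$ onto $C_I$, and let $\rho_I=\|\bar X_T-y^I\|_\Sigma$.

A *search in* $A\subset[k]\setminus\{j\}$ starts with $I=\emptyset$. While $\rho_I\le R_T$ and $\max_{i\in A}y_i^I>y_j^I+\eta_T$, it adds a maximizing $i$ to $I$. The search *succeeds* if it ends with $\rho_I>R_T$, and *fails* otherwise.

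**Procedure 2 (greedy screening).** For each $j\in\hat{\mathcal S}_{T-1}$, set $A=[k]\setminus\{j\}$ and run searches in $A$, deleting $I$ from $A$ after each success. Remove $j$ at the $m$-th success. Keep it if a failure comes first.

A round requires at most $kms$ convex quadratic programs.

## 5 Statistical Theory

### 5.1 Theory for the proposed procedures

**Theorem 1.** *For every $\theta$, $\Sigma$ and $s\ge1$, the following hold.*

*(a) Procedures 1 and 2 satisfy Property 1(i)–(iii), even when $\theta_{(m)}=\theta_{(m+1)}$.*

*(b) For any $T$ and $\nu\in(0,1)$, with probability at least $1-\nu$, Procedure 1 has removed by time $T$ every $j$ such that*
$$\sqrt T\,D_j>\big(1+2\sqrt{\kappa/s}\big)\sqrt{\beta_T}+\sqrt{8\kappa\log(2k/\nu)}. \tag{5.1}$$

*(c) If $m'=(m-1)s+1<k$, then (b) holds for Procedure 2 with $D_j$ computed at the cutoff $m'$ in place of $m$.*

The proof also applies to conditionally sub-Gaussian vectors with known proxy matrix $\Sigma$. Section A.2 gives a finite-precision implementation of Procedure 1 with exponent $s+O(1)$.

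**Corollary 1.** *There is a universal $C$ such that Procedure 1 of order $\min(s,\lceil\kappa\rceil)$ has removed by time $T$, with probability at least $1-1/k$, every $j$ with*
$$TD_j^2\ge C\big[\ell+\kappa\{\log(kT)+\ell/s\}\big].$$

For fixed $\kappa$ and $s$, with $\nu=1/k$, $T\to\infty$ and $\ell/\log(kT)\to\infty$, condition (5.1) becomes
$$TD_j^2>(2+o(1))\big(1+2\sqrt{\kappa/s}\big)^2\ell.$$
Taking $s$ large therefore approaches the constant in Proposition 1.

### 5.2 A matching lower bound

**Condition 1.** The level is $\alpha=2^{-a(k)}$, where $a(k)\in\{2,\ldots,k\}$ is computable in $O(k^2)$ steps.

**Condition 2 (randomized ETH).** For some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

A *family of instances* specifies, along a sequence $k\to\infty$:

- one cutoff $m$ and one covariance matrix $\Sigma$;
- a set $\mathcal R$ of $(1-o(1))k$ variables;
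- a finite set $\Theta_k$ of mean vectors, each with $\theta_{(m)}>\theta_{(m+1)}$ and $\mathcal R\cap\mathcal S(\theta)=\emptyset$.

**Theorem 2.** *Suppose Condition 2 holds. There are constants $c,C>0$ with the following property. Fix $\kappa\ge3$, an integer $s\ge1$, and levels satisfying Condition 1. There is a family of instances with $m\sim k^{2/5}$ and $\Sigma\succeq(\sigma^2/\kappa)I$ such that:*

*(a) $\kappa/1200\le D_j^2\le\kappa$ for all $\theta\in\Theta_k$ and $j\in\mathcal R$.*

*(b) For large $k$, one procedure satisfying Property 1 removes all of $\mathcal R$ by time $\lceil C\log(k/\alpha)/\kappa\rceil$ with probability at least $1-\alpha$, for every $\theta\in\Theta_k$.*

*(c) For every correct procedure of exponent $s$ and every $\xi>0$, there are infinitely many $k$ and some $\theta\in\Theta_k$ with*
$$\mathbb E_\theta|\hat{\mathcal S}_T|\ge(1-\alpha-\xi)k\quad\text{at}\quad T=\lfloor c(\log k+\ell/s)\rfloor.$$

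Discarding each variable with probability $\alpha$, without looking at the data, already leaves $(1-\alpha)k$ variables on average. Part (c) says that an efficient procedure does essentially no better until $TD_j^2\asymp\kappa(\log k+\ell/s)$. Together with Proposition 1, this matches every term of Corollary 1, since $\log(kT)\asymp\log k$ here.

Let $t_j$ be the smallest median of $\tau_j$. Let $t_j^*$ be its minimum over all correct procedures on the given instance.

**Corollary 2.** *Fix $\kappa\ge3$ and $s\ge1$, and let the levels satisfy Condition 1 and $\alpha\le k^{-s}$ for large $k$. Consider instances with $\Sigma\succeq(\sigma^2/\kappa)I$ and variables with $D_j\ge1/k$.*

*(a) For large $k$, the procedure of Corollary 1 has $t_j\le C(1+\kappa/s)\,t_j^*$ on all such instances.*

*(b) Under Condition 2, every correct procedure of exponent $s$ has $t_j\ge c(1+\kappa/s)\,t_j^*$ on some such instance for infinitely many $k$.*

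*The constants do not depend on $\kappa$, $s$ or the procedure.*

### 5.3 Instances on which SCS cannot be improved

**Theorem 3.** *Fix $\xi\in(0,1)$ and levels satisfying Condition 1. There is a family of instances with $\kappa\le3k^8$ in which every $\theta\in\Theta_k$ has $m$ coordinates equal to $1$ and all others in $[-k^{-2},0]$, such that:*

*(a) For large $k$, one procedure satisfying Property 1 removes all of $\mathcal R$ after one observation with probability at least $1-\alpha$, for every $\theta\in\Theta_k$.*

*(b) SCS removes all of $\mathcal R$ by time $\lceil(2+\xi)\log(k/\alpha)\rceil$ with probability at least $1-\alpha-o(1)$, uniformly over $\Theta_k$.*

*(c) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every correct polynomial-time procedure there are infinitely many $k$ and some $\theta\in\Theta_k$ with*
$$\mathbb E_\theta|\hat{\mathcal S}_T|\ge(1-\alpha-\xi)k\quad\text{at}\quad T=\lfloor(2-\xi)\log(k/\alpha)\rfloor.$$

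#### 5.3.1 Discussion of the constructions

Both families are factor models whose loadings depend only on the parameters of the theorem. A graph is encoded in the means. Some shift of the factors lifts $\mathcal R$ into the top $m$ exactly when the graph has a large clique.

If there is no clique, the factor noise is irrelevant and $\mathcal R$ can be removed early. If there is one, correctness forces the procedure to wait until the factor noise averages out. Removing $\mathcal R$ early on all clique-free instances would therefore solve the clique problem.

## 6 Conclusion

For Gaussian screening with known covariance, we have matched upper and lower bounds on what a given running-time exponent can achieve in the worst case. The lower bounds are conditional on standard complexity assumptions and require $m$ to grow. They leave room for large gains on particular covariance structures.

Three questions remain. First, we do not know the best ratio $t_j/t_j^*$ at a fixed level, where Theorem 2 gives a lower bound of order $\kappa$. Second, Procedure 2 avoids the large exponent by relaxing the cutoff in its power guarantee, and the least relaxation that permits this is unknown. Third, we have not considered the effect of known dependence on post-screening inference.

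# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

If $j\in\mathcal S(\vartheta)$, some $i$ with $\theta_i\ge\theta_{(m)}$ has $\vartheta_i\le\vartheta_j$. Then $(\theta-\vartheta)_i-(\theta-\vartheta)_j\ge\Delta_j$, and (3.1) gives the lower bound on $D_j$. Taking $\vartheta=\theta+\Delta_je_j$ gives the upper bound.

Next, every correct procedure satisfies
$$\mathbb P_\vartheta(\tau_j\le T)\le\alpha\quad\text{whenever }j\in\mathcal S(\vartheta), \tag{A.1}$$
even if $\vartheta$ has ties. To see this, raise $\vartheta_j$ slightly and then perturb all coordinates by much less. This gives nearby vectors with distinct coordinates and with $j$ still in the top $m$. Property 1(ii) applies to them, and the law of $(X_1,\ldots,X_T)$ is continuous in total variation.

The last claim follows from (A.1) and the Neyman–Pearson lemma, applied to a $\vartheta$ attaining $D_j$. ∎

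### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *With probability at least $1-\alpha$, we have $\rho_I\le R_T$ simultaneously for all $T$, all $j$, and all $I$ with $|I|\le s$ and $\theta\in C_I$.*

*Proof.* The case $I=\emptyset$ is trivial. Fix $j$ and $I$ with $d=|I|\in[1,s]$. Let $\Pi$ be the projection onto the orthogonal complement of $V_{jI}$, both taken in the geometry of $\|\cdot\|_\Sigma$. In orthonormal coordinates, $Y_T=T\,\Pi(\bar X_T-\theta)$ is a standard Gaussian random walk in $\mathbb R^d$.

Following Robbins (1970), we mix $\exp(\lambda^\top Y_T-T\|\lambda\|^2/2)$ over $\lambda\sim N(0,I_d)$. This gives the martingale
$$(1+T)^{-d/2}\exp\big\{\|Y_T\|^2/(2(1+T))\big\},$$
which starts at one. By Ville's inequality, it stays below $k^{s+1}/\alpha$ except with probability $\alpha/k^{s+1}$. In that case $\|\Pi(\bar X_T-\theta)\|_\Sigma\le R_T$ for all $T$. There are at most $k^{s+1}$ pairs $(j,I)$, so this holds for all of them with probability at least $1-\alpha$.

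Finally, if $\theta\in C_I$, then $\bar X_T-\Pi(\bar X_T-\theta)\in\theta+V_{jI}\subset C_I$. Hence $\rho_I\le R_T$. ∎

**Lemma 2.** *A successful search ends with $|I|\le s$. A failed search ends with $|I|<s$, $\rho_I\le R_T$, and $y_i^I\le y_j^I+\eta_T$ for all $i\in A$.*

*Proof.* Suppose that $i$ is added, and put $I'=I\cup\{i\}$. Since $y^I_i-y_j^I>\eta_T$ and $y_i^{I'}-y_j^{I'}\le0$, (3.1) gives
$$\|y^I-y^{I'}\|_\Sigma>\eta_T/(2\sigma)=R_T/\sqrt s.$$
Since $y^{I'}\in C_I$, the projection inequality for convex sets yields
$$\rho_{I'}^2\ge\rho_I^2+\|y^I-y^{I'}\|_\Sigma^2>\rho_I^2+R_T^2/s.$$
Thus $\rho_I>R_T$ after $s$ additions. The claims follow from the stopping rule. ∎

**Proof of Theorem 1.** Property 1(i) holds by construction. For Property 1(ii), work on the event of Lemma 1 and fix $j\in\mathcal S(\theta)$ and $T$.

For Procedure 1, consider the search in $A=\{i\ne j:\theta_i\le\theta_j\}$. Every $I\subset A$ has $\theta\in C_I$, so the search fails by Lemmas 1 and 2. Let $I$ be its final set and put $J=\{i\in I:y_i^I=y_j^I\}$.

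The constraints in $I\setminus J$ are slack at $y^I$. Hence $y^I$ is a local minimizer of the distance to $\bar X_T$ on $V_{jJ}$, and by convexity $y^I=\hat\theta^{jJ}$. At most $m-1$ indices lie outside $A\cup\{j\}$. Therefore $J$ satisfies (4.1), and $j$ is kept.

For Procedure 2, every successful set $I$ has $\theta\notin C_I$, so it contains an $i$ with $\theta_i>\theta_j$. The successful sets are disjoint, so there are at most $m-1$ successes and $j$ is kept.

For (b), put $e=\|\bar X_T-\theta\|_\infty$. Suppose that Procedure 1 keeps $j$ at time $T$ through a fit $\hat\theta$. Define
$$\vartheta=\theta-(\bar X_T-\hat\theta)+(\eta_T+2e)e_j.$$
If $i\ne j$ and $\hat\theta_i\le\hat\theta_j+\eta_T$, then
$$\vartheta_i\le\hat\theta_i+e\le\hat\theta_j+\eta_T+e\le\vartheta_j.$$
Thus $j\in\mathcal S(\vartheta)$, and (3.1) gives
$$D_j\le R_T\big(1+2\sqrt{\kappa/s}\big)+2\sqrt\kappa\,e/\sigma. \tag{A.2}$$
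With probability at least $1-\nu$, we have $e\le\sigma\sqrt{2\log(2k/\nu)/T}$. This proves (b).

For (c), suppose that Procedure 2 keeps $j$. At most $(m-1)s$ indices were deleted before the failed search. By Lemma 2, its final fit $y^I$ satisfies both inequalities in (4.1) with $m'$ in place of $m$. The proof of (b) then applies unchanged.

It remains to check Property 1(iii). Fix $j\notin\mathcal S(\theta)$, and note that $R_T,\eta_T,e\to0$ almost surely. For Procedure 1, (A.2) eventually fails because $D_j>0$. For Procedure 2 and large $T$, each of the first $m$ searches starts by choosing an $i$ with $\theta_i>\theta_j$. It succeeds at once, because $\rho_{\{i\}}\ge(\bar X_{iT}-\bar X_{jT})/(2\sigma)>R_T$. In both cases $j$ is removed almost surely. ∎

**Finite precision.** Let $\zeta=1/(8\sqrt\kappa\,T)$. Replace $\bar X_T$ by a rational vector within $\zeta$ of it in $\|\cdot\|_\Sigma$. Replace $R_T$, also in the definition of $\eta_T$, by a rational number in $[R_T+\zeta,R_T+2\zeta]$.

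Lemmas 1 and 2 remain valid, and the right side of (5.1) increases by at most $8\sqrt{\kappa T}\,\zeta\le1$. For the least admissible $\kappa$, the required number of digits is polynomial in $k+b+\log T$. The fits use exact rational linear algebra, and (4.1) can be checked by comparing squares. Procedure 1 thus has exponent $s+O(1)$.

**Proof of Corollary 1.** Put $s'=\min(s,\lceil\kappa\rceil)\le2\kappa$ and $\nu=1/k$. Then $1+2\sqrt{\kappa/s'}\le4\sqrt{\kappa/s'}$ and $\beta_T=O(s'\log(kT)+\ell)$. The square of the right side of (5.1) is therefore $O(\kappa\log(kT)+\kappa\ell/s')$. Finally, $\kappa/s'\le1+\kappa/s$. ∎

### A.3 Tools for the lower bounds

Let $\Sigma=BB^\top+\varepsilon^2I$ with $B\in\mathbb R^{k\times d}$. Suppose that the rows of $B$ and the coordinates of $\theta$ indexed by $\mathcal R$ are zero. Call $\theta$ *$\gamma$-separated* if, for every $z\in\mathbb R^d$, at least $m$ coordinates of $\theta+Bz$ exceed $\gamma$.

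**Lemma 3.** *If $\theta$ is $\gamma$-separated, then $D_j\ge\gamma/(2\varepsilon)$ for $j\in\mathcal R$. Moreover, one procedure satisfying Property 1 has, for every $\gamma$-separated $\theta$,*
$$\mathbb P_\theta(\hat{\mathcal S}_T\cap\mathcal R=\emptyset)\ge1-\alpha\quad\text{whenever}\quad4\varepsilon\,w_T(\alpha/(4k))\le\gamma.$$

*Proof.* Suppose that $\|\vartheta-\theta-Bz\|_\infty\le\gamma/2$ for some $z$. Then $m$ coordinates of $\vartheta$ exceed $\gamma/2$, and none of those in $\mathcal R$ does. Hence
$$\mathcal R\cap\mathcal S(\vartheta)=\emptyset. \tag{A.3}$$
Any vector $v$ equals $Bz+\varepsilon w$ with $z=B^\top\Sigma^{-1}v$ and $w=\varepsilon\Sigma^{-1}v$, and $\|z\|^2+\|w\|^2=\|v\|_\Sigma^2$. Thus (A.3) holds whenever $\|\vartheta-\theta\|_\Sigma\le\gamma/(2\varepsilon)$. This proves the first claim.

For the second, write $X_t=\theta+BZ_t+\varepsilon W_t$ with independent standard Gaussian vectors $Z_t$ and $W_t$. Put $w_T=w_T(\alpha/(4k))$ and
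$$\mathcal K_T=\big\{\vartheta:\ \min_z\|\bar X_T-\vartheta-Bz\|_\infty\le\varepsilon w_T\big\}.$$
Remove $j$ when no $\vartheta\in\mathcal K_T$ has $j\in\mathcal S(\vartheta)$, or when SCS at level $\alpha/2$ removes it.

With probability at least $1-\alpha/2$, we have $\|\bar W_T\|_\infty\le w_T$ for all $T$. On this event $\theta\in\mathcal K_T$ for all $T$, so Property 1 follows from that of SCS. On the same event, every $\vartheta\in\mathcal K_T$ is within $2\varepsilon w_T\le\gamma/2$ of some $\theta+Bz$ in the supremum norm. Now (A.3) applies. ∎

For a correct procedure and a horizon $T$, let
$$\varphi=|\mathcal R\setminus\hat{\mathcal S}_T|/|\mathcal R|.$$
Under the mean $\theta+Bz$, we can write $X_t=\theta+BZ_t+\varepsilon W_t$ with $Z_t\sim N(z,I_d)$. After integrating out the $W_t$ and any randomization, $\varphi$ becomes a $[0,1]$-valued function of $Z_1,\ldots,Z_T$ whose form does not depend on $z$. We write $P_z$ and $\mathbb E_z$ for this latent experiment. By (A.1),
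$$\mathbb E_z\varphi\le\alpha\quad\text{if at most }m-1\text{ coordinates of }\theta+Bz\text{ are positive}. \tag{A.4}$$

**Lemma 4.** *Let a graph on $V$ have no clique of size $r$, and let $K\subset V$. Then $|V\setminus K|$ plus the number of non-adjacent pairs in $K$ is at least $|V|-r+1$.*

*Proof.* Deleting from $K$ one endpoint of each non-adjacent pair leaves a clique, which has at most $r-1$ vertices. ∎

**Lemma 5.** *Suppose that Condition 1 holds, $d\le k$, $T=O(k)$, and $\varepsilon$ and the entries of $B$ and $\theta$ are given, bounded rationals with a common denominator of $O(\log k)$ bits. For a procedure of exponent $s$, we can estimate $\mathbb E_\theta\varphi$ to any fixed accuracy, with probability at least $2/3$, in $O(k^{C_1s})$ steps. Here $C_1$ is universal. The same holds for the average over an efficiently sampled $\theta$.*

*Proof.* Except with probability $o(1)$, we have $b=O(k)$. The procedure then takes at most $h=O(k^s)$ steps, and we may assume $h\ge k$. It therefore reads at most $h$ binary places of each observation.

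By the Box–Muller transform, we can generate the coordinates of all $Z_t$ and $W_t$ to accuracy $2^{-2h}$ in time polynomial in $h$, with failure probability $o(1)$. Each observed coordinate has density at most $1/\varepsilon$. The probability that this error changes any of the first $h$ places of any observation is thus at most $k^{O(1)}2^{-h}$.

One run is therefore simulated to within $o(1)$ in total variation. Averaging a constant number of independent runs gives the estimate. ∎

In the reductions below, logarithms are evaluated approximately, so the simulated horizon is either $T$ or $T+1$. This is harmless: $\varphi$ is nondecreasing in the horizon, and our upper bounds on its mean cover both values.

### A.4 Proof of Theorem 2

**Step 1: hardness of cliques.** Condition 2 implies that there are $c_0>0$ and $r_0$ such that, for each fixed $r\ge r_0$, no bounded-error algorithm detects an $r$-clique in $N$-vertex graphs in time $O(N^{c_0r})$. We recall the argument, which is standard (see Chen et al., 2006).

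By Impagliazzo, Paturi and Zane (2001), Condition 2 excludes time $O(2^{c_1n})$ for 3-colouring $n$-vertex graphs, for some $c_1>0$. Split the vertices into $r$ nearly equal groups. Create a vertex for each proper colouring of a group, and join compatible colourings of different groups.

The new graph has $N\le r3^{\lceil n/r\rceil}$ vertices. It has an $r$-clique exactly when the original graph is 3-colourable. If $c_0r\ge2$, a clique algorithm with time $O(N^{c_0r})$ decides 3-colourability in time $3^{c_0n}n^{O(1)}$. Taking $c_0=c_1/2$ gives a contradiction.

Fix an integer $C_2\ge\max(2,r_0,5C_1/c_0)$. Put $r=C_2s$ and $c=\min\{1/21,\,1/(4C_2)\}$.

**Step 2: the construction.** Let $G$ be a graph on $[N]$. Define a graph on $V=[N]^2$ by joining $(a,g)$ and $(a',g')$ when $a$ and $a'$ are adjacent in $G$. The two graphs have the same clique number. Set
$$k=N^5,\qquad m=N^2-r+1,\qquad q=\big\lfloor\sqrt{(\kappa-1)/2}\big\rfloor,\qquad\varepsilon=1/q.$$
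Let $c_v=1$ for the first $m$ elements of $V$, and $c_v=7/8$ for the others. Define $\theta$ and $B$ by listing the coordinates of $\theta+Bu$, for $u\in\mathbb R^V$:

- $c_v-u_v$ for each $v\in V$;
- $u_v+u_{v'}-1-\mathbb I\{v\sim v'\}$ for each unordered pair $\{v,v'\}\subset V$;
- $0$ for the remaining variables, which form $\mathcal R$.

Then $|\mathcal R|\ge k-N^4$, and $B$ does not depend on $G$. We have $\sigma^2=2+\varepsilon^2$, so $\sigma^2/\varepsilon^2=2q^2+1\le\kappa$. Also $q^2\ge\kappa/12$. Let $\Theta_k$ consist of the vectors $\theta$ that arise from graphs with no $r$-clique.

**Step 3: graphs without a clique.** We show that each $\theta\in\Theta_k$ is $1/5$-separated. Given $u$, let $K=\{v:c_v-u_v\le1/5\}$. Each $v\notin K$ supplies a coordinate above $1/5$. So does each non-adjacent pair in $K$, because
$$u_v+u_{v'}-1\ge2(7/8-1/5)-1>1/5.$$
By Lemma 4, there are at least $m$ such coordinates.

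Lemma 3 gives $D_j^2\ge q^2/100\ge\kappa/1200$ for $j\in\mathcal R$. Proposition 1 gives $D_j^2\le\kappa$, since $\Delta_j=1\le\sigma$. This proves (a).

The condition of Lemma 3 reads $Tq^2\ge800\log(8kT^2/\alpha)$. For large $k$, it holds at $T=\lceil10^4\log(k/\alpha)/\kappa\rceil$. This proves (b).

**Step 4: graphs with a clique.** Suppose that $G$ has an $r$-clique $K$. For $g\in[N]^K$, let $u^g$ be the indicator of $\{(a,g_a):a\in K\}$. The positive coordinates of $\theta+Bu^g$ are exactly those of the $N^2-r=m-1$ vertices outside this set. Hence $\mathbb E_{u^g}\varphi\le\alpha$ by (A.4).

We claim that, uniformly in $G$,
$$\mathbb E_0\varphi\le\alpha+o(1)\quad\text{for every horizon }T'\le\max\{\tfrac12\log N,\ \ell/(2r)\}. \tag{A.5}$$
First let $T'\le\frac12\log N$, and let $Q$ be the uniform mixture of the $P_{u^g}$. For independent uniform $g$ and $g'$,
$$1+\chi^2(Q,P_0)=\mathbb E\exp\big(T'\langle u^g,u^{g'}\rangle\big)=\Big(1+\frac{e^{T'}-1}N\Big)^r\le e^{r/\sqrt N}.$$
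Thus $Q$ and $P_0$ are at total variation distance $o(1)$, which gives (A.5).

Otherwise $\frac12\log N<T'\le\ell/(2r)$, so $\ell>r\log N$. For any one $g$, the Cauchy–Schwarz inequality gives
$$\mathbb E_0\varphi\le\big(\mathbb E_{u^g}\varphi^2\big)^{1/2}\big(\mathbb E_{u^g}(dP_0/dP_{u^g})^2\big)^{1/2}\le(\alpha e^{rT'})^{1/2}\le\alpha^{1/4}=o(1).$$
This proves (A.5). By the choice of $c$, the horizon $T$ in (c) satisfies $T+1\le\frac14\log N+\ell/(4r)$ for large $N$. So (A.5) covers both $T$ and $T+1$.

**Step 5: the reduction.** Suppose that (c) fails for some procedure of exponent $s$ and some $\xi$, which we may take rational. Since $|\mathcal R|=(1-o(1))k$, every large graph without an $r$-clique then has $\mathbb E_0\varphi\ge\alpha+\xi-o(1)$. Every graph with an $r$-clique has $\mathbb E_0\varphi\le\alpha+o(1)$ by (A.5).

Given $G$, construct $\theta$ and estimate $\mathbb E_0\varphi$ to within $\xi/4$ by Lemma 5. Comparing the estimate with $\alpha+\xi/2$ detects an $r$-clique in time $O(N^{5C_1s})=O(N^{c_0r})$. This contradicts Step 1 and proves (c). ∎

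### A.5 Proof of Corollary 2

For (a), Proposition 1 gives $t_j^*\ge\max(1,z_\alpha^2/D_j^2)$, and $z_\alpha^2\ge\ell$ for large $k$. Take $T=\lceil6C(1+\kappa/s)\ell/D_j^2\rceil$, with $C$ from Corollary 1. For large $k$ we have $T\le k^4$, so $\log(kT)\le5\ell/s$. Corollary 1 then gives $t_j\le T$, which proves (a).

For (b), apply Theorem 2 with $\xi=1/8$. Since $\alpha\le1/4$ and $|\mathcal R|=(1-o(1))k$, part (c) gives some $j\in\mathcal R$ with $t_j>c\ell/s$. Part (b) gives $t_j^*\le3C\ell/\kappa$ for large $k$, since $\log k\le\ell$. Combine these bounds with $t_j\ge t_j^*$. ∎

### A.6 Proof of Theorem 3

It suffices to treat rational $\xi$. Deciding whether a graph on an even number $N$ of vertices has a clique of size $r=N/2$ is NP-complete, by padding with isolated or universal vertices.

**Step 1: the construction.** Fix an integer $p\ge8/\xi$, and set
$$n=N^p,\qquad k=N^{p+2},\qquad m=N/2+1,\qquad\delta=k^{-2},\qquad\varepsilon=k^{-4}.$$
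Let $G$ be a graph on $[N]$. For $z=(x,u)\in\mathbb R^n\times\mathbb R^N$, put $y=\delta(1-\sum_gx_g)$. Define $\theta^0$ and $B$ by listing the coordinates of $\theta^0+Bz$:

- $m$ copies of $x_g$ for each $g\in[n]$;
- $y-u_a$ for each $a\in[N]$;
- $u_a+u_{a'}-y-\delta\,\mathbb I\{a\sim a'\}$ for each unordered pair $\{a,a'\}$;
- $0$ for the remaining variables, which form $\mathcal R$.

There are at most $N^{p+1}+N^2=o(k)$ variables outside $\mathcal R$. The matrix $B$ does not depend on $G$. Since $\sigma^2\le3$, we may take $\kappa=3k^8$.

Let $\theta^g=\theta^0+B(e_g,0)$. At this point $y=0$, so $\theta^g$ has $m$ coordinates equal to $1$ and all others in $\{-\delta,0\}$. Let $\Theta_k$ contain the vectors $\theta^g$ for all $g$ and all graphs with no $r$-clique.

**Step 2: proof of (a).** Suppose that $G$ has no $r$-clique, and put $\gamma=\delta/8$. We show that $\theta^0$, and hence every $\theta^g$, is $\gamma$-separated.

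If some $x_g>\gamma$, its $m$ copies suffice. Otherwise $\sum_gx_g\le n\gamma\le1/2$, so $y\ge4\gamma$. Let $K=\{a:y-u_a\le\gamma\}$. Every non-adjacent pair in $K$ has
$$u_a+u_{a'}-y\ge y-2\gamma>\gamma.$$
By Lemma 4, at least $N-r+1=m$ coordinates exceed $\gamma$.

Under Condition 1, $4\varepsilon w_1(\alpha/(4k))=O(k^{-7/2})$, which is at most $\gamma$ for large $k$. Lemma 3 proves (a).

**Step 3: proof of (b).** Put $\Lambda=\log(k/\alpha)$ and $T=\lceil(2+\xi)\Lambda\rceil$. We have
$$\log(1/\alpha_{km})\le\Big(1+\frac1{p+2}\Big)\Lambda+\log2.$$
Since $2/(p+2)<\xi$, it follows that $w_T(\alpha_{km})\le1-c_2$ for some $c_2>0$ and all large $k$.

The top $m$ variables have standard deviation $1+o(1)$ and share a single factor. Their smallest lower bound at time $T$ is therefore at least $c_2-o_P(1)$. The variables in $\mathcal R$ have mean zero and standard deviation $\varepsilon$, so their largest upper bound is $o_P(1)$.

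With probability at least $1-\alpha$, SCS never removes a top variable. On this event, except with probability $o(1)$, it has removed all of $\mathcal R$ by time $T$. These estimates do not depend on $G$ or $g$.

**Step 4: graphs with a clique.** Suppose that $G$ has an $r$-clique $K$, and let $u^*=\delta\mathbf 1_K$. At $z=(0,u^*)$ we have $y=\delta$. The only positive coordinates are those of the $N-r=m-1$ vertices outside $K$. Write $Q=P_{(0,u^*)}$. Then $\mathbb E_Q\varphi\le\alpha$ by (A.4).

Let $T'\le(2-\xi)\Lambda+1$ be the horizon, and put $h=\log(n/\alpha)$ and $\zeta=\xi/8$. Since $h\ge p\Lambda/(p+2)$ and $p\ge8/\xi$, we have $T'/2\le(1-2\zeta)h$ for large $k$.

Let $H_g=dP_{(e_g,u^*)}/dQ$. Under $P_{(e_g,u^*)}$, we have $\log H_g\sim N(T'/2,T')$. Chebyshev's inequality gives
$$P_{(e_g,u^*)}\big(\log H_g>(1-\zeta)h\big)\le\frac{2}{\zeta^2h}=o(1).$$
Under $Q$, the $H_g$ are independent with mean one. Hence
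$$\tilde H=\frac1n\sum_gH_g\,\mathbb I\{\log H_g\le(1-\zeta)h\}$$
has mean at most $1$ and variance at most $e^{(1-\zeta)h}/n$. Using the Cauchy–Schwarz inequality and $\alpha/n=e^{-h}$, we obtain
$$\begin{aligned}
\frac1n\sum_g\mathbb E_{(e_g,u^*)}\varphi
&\le\mathbb E_Q[\varphi\tilde H]+o(1)\\
&\le\alpha+\Big(\frac{\alpha e^{(1-\zeta)h}}n\Big)^{1/2}+o(1)\\
&=\alpha+e^{-\zeta h/2}+o(1).
\end{aligned}$$
The total variation distance between $P_{(e_g,u^*)}$ and $P_{(e_g,0)}$ is at most $\delta\sqrt{T'N}=o(1)$, because $T'=O(k)$. Therefore, uniformly over graphs with an $r$-clique,
$$\frac1n\sum_g\mathbb E_{\theta^g}\varphi\le\alpha+o(1). \tag{A.6}$$

**Step 5: proof of (c).** Suppose that the conclusion of (c) fails for a correct polynomial-time procedure. For every large graph without an $r$-clique, the left side of (A.6) is then at least $\alpha+\xi-o(1)$.

By Lemma 5, with $g$ drawn uniformly, we can estimate this average to within $\xi/4$ in time polynomial in $N$. Comparing the estimate with $\alpha+\xi/2$ decides whether $G$ has a clique of size $N/2$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
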